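# Utility Design for Interchangeable Agents: The Exact Price of Anarchy Beyond Concave Welfare

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local utility design offers strong guarantees when the welfare of a resource is concave in the number of its users. It offers none when a resource is worthless until several agents select it. We ask what changes when all agents have the same action set. For such games, with one welfare function common to all resources up to scale, we compute the exact pure price of anarchy by a linear program, and we reduce optimal design to a one-parameter family of linear programs. Our main result concerns sigmoidal welfare functions, which include thresholds. Each of them admits a design whose pure Nash equilibria achieve a fraction $\alpha_\infty>1/4$ of the optimum (numerically $0.272$), for every number of agents. This constant is best possible for utilities that depend on the number of users of each resource. For arbitrary non-decreasing welfare and a known number $n$ of agents, the best worst-case guarantee is $(1+o(1))/\sqrt n$. Both guarantees drop to zero for mixed equilibria and for arbitrary action sets.

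## I. Introduction

Many tasks given to a multiagent system cannot be carried out by one agent. A heavy object needs several robots, and a target is localized only when enough sensors observe it. The return from such a task first grows faster than the number of agents assigned to it, and then saturates.

*Game design* coordinates the agents by giving each a local utility function and letting a learning rule find an equilibrium. For resource allocation problems, Paccagnan, Chandan and Marden [1] showed that the worst-case efficiency of the equilibria, the *price of anarchy*, is given by a linear program, and that the best utilities solve another. For the tasks above the outcome is negative. As the welfare produced by a lone agent tends to zero, so does the price of anarchy of every design.

The instances behind this conclusion give each agent its own pair of actions. However, the agents of an engineered system are often copies of one another, as in the maximum coverage example of [1]. We therefore ask: *what does a designer gain from knowing that the agents are interchangeable?*

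We show that the gain is unbounded. An interchangeable agent can copy the action of any other. If the utility of a resource increases with its number of users, scattered agents will want to merge. By tuning this incentive, the designer can make enough teams form at *every* pure equilibrium, without naming the agents or knowing how many there are.

**Related Works.** With arbitrary action sets, the optimal price of anarchy is $1-1/e$ for coverage [2], and at least $1-1/e$ for every non-decreasing concave welfare function [3]. For convex welfare $w$ and $n$ agents it is only $nw(1)/w(n)$ [4], and this remains true on every information network [5].

In congestion games with polynomial latencies, symmetry does not improve the worst case as the number of agents grows [6], [7]. Our averaging over all pairs of equilibrium and optimal actions is due to Christodoulou and Koutsoupias [6]. Linear programs for symmetric two-player games appear in [8]. Deviations to the current action of another agent are also a known tool, see e.g. [6], [9].

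The closest design result is by Christodoulou, Gkatzelis, Latifian and Sgouritsa [10]. They obtain nearly optimal equilibria in symmetric cost-sharing games with concave costs on acyclic networks. Their protocol uses the network and a priority order to bring all agents onto one path. Corollary 1 below is a welfare counterpart that needs neither. Our main concern is welfare that saturates, where bringing all agents together can be arbitrarily inefficient. We are not aware of an earlier constant guarantee in this setting for general common action sets.

**Contributions.** The results concern pure equilibria, and resources sharing one welfare function up to scale.

1. We give the exact price of anarchy of symmetric games as a linear program (Theorem 2), and the optimal one through a family of linear programs with one parameter (Theorem 3).
2. We determine the best guarantee over all sigmoidal welfare functions of a given team size. It exceeds $1/4$ for every team size, and thresholds are the worst case (Theorem 4). A positive guarantee persists as long as each action set is shared by a full team (Corollary 2).
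3. We show that the best guarantee over all non-decreasing welfare functions, in symmetric games with exactly $n$ agents, is $(1+o(1))/\sqrt n$ (Theorem 5).

**Organization.** Section II sets up the model. Section III explains why existing techniques cannot give these results. Sections IV and V characterize and optimize the price of anarchy. The proofs are in the Appendix.

**Notation.** We write $\mathbb N=\{1,2,\dots\}$, $[n]=\{1,\dots,n\}$, $[0,n]=\{0,\dots,n\}$ and $x^+=\max\{x,0\}$. Whenever a parameter $\beta$ is in use, $\gamma=1-\beta$.

## II. Model and efficiency measure

### A. The allocation problem

There are $n$ agents and a finite set $\mathcal R$ of resources with values $v_r\ge0$. Agent $i$ selects an action $a_i$ from a non-empty set $\mathcal A_i\subseteq2^{\mathcal R}$. The *load* $|a|_r$ is the number of agents selecting $r$ in the allocation $a$. The welfare is

$$W(a)=\sum_{r\in\mathcal R}v_r\,w(|a|_r),$$

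where $w:\mathbb N\to\mathbb R_{\ge0}$ is the *welfare basis* and $w(0)=0$. Unlike [1], we allow $w$ to vanish at positive loads. A problem is *symmetric* if $\mathcal A_1=\dots=\mathcal A_n$.

**Example 1** (Threshold tasks). A task is completed when at least $q\ge2$ agents attend it. The basis is $w_q(j)=1$ for $j\ge q$, and $w_q(j)=0$ otherwise.

**Example 2** (Confirmed detection). Each vehicle assigned to a target detects it independently with probability $p>0$, and $k\ge2$ detections are required. Here $w(j)=\Pr[\mathrm{Bin}(j,p)\ge k]$.

**Definition 1.** A non-decreasing basis $w$ is *sigmoidal with team size* $q\ge2$ if

- $w(j)/j$ is non-decreasing on $[q]$, and its maximum over $\mathbb N$ is positive and attained at $q$;
- $w(j+1)-w(j)$ is non-increasing for $j\ge q$.

A bounded non-decreasing basis whose increments first rise and then fall is either concave or sigmoidal. Both examples are sigmoidal.

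### B. Local utilities and the symmetric price of anarchy

As in [1], the designer selects a *mechanism* $f:\mathbb N\to\mathbb R$ before seeing the instance. Agent $i$ then maximizes

$$U_i(a)=\sum_{r\in a_i}v_r f(|a|_r).$$

An allocation $a$ is a pure Nash equilibrium, or simply an *equilibrium*, if $U_i(a)\ge U_i(a_i',a_{-i})$ for all $i$ and $a_i'\in\mathcal A_i$. Equilibria exist, and better responses reach one in finitely many steps [11].

We consider only games with positive optimal welfare. The *efficiency* of $a$ is $W(a)/\max_bW(b)$.

**Definition 2.** $\mathrm{PoA}_{\rm s}(f,w,n)$ is the infimum of the efficiency over all equilibria of all symmetric games with exactly $n$ agents, basis $w$ and mechanism $f$. In using this notation we assume that $w$ is not identically zero on $[n]$.

## III. Existing approaches and their limitations

Smoothness arguments [12], including the generalized form associated with the program of [1] (see [13]), also bound the efficiency of mixed equilibria. The following elementary result shows that no such argument can handle Examples 1 and 2. Its first claim is the familiar obstruction for convex welfare [4], [5].

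**Theorem 1** (Obstructions to team formation). *Let $q\ge2$, $w(q)>0$ and $\sigma=qw(1)/w(q)$. Let $f$ be any mechanism.*

*i) Some non-symmetric game with $q$ agents has an equilibrium of efficiency at most $\sigma$.*

*ii) For every $\varepsilon>0$, some symmetric game with $q$ agents has a mixed Nash equilibrium of expected efficiency at most $\sigma+\varepsilon$.*

*iii) If $f(2)\le f(1)$, then $\mathrm{PoA}_{\rm s}(f,w,q)\le\sigma$. If $f(1)\le0$, then $\mathrm{PoA}_{\rm s}(f,w,q)=0$.*

In both examples $\sigma=0$. A positive result must therefore use both the structure of the action sets and the purity of the equilibrium. The mechanism must also pay a lone agent who produces nothing. This rules out the equal share and marginal contribution mechanisms, for which $f(1)=w(1)$.

## IV. Characterizing the symmetric price of anarchy

### A. The primal and dual programs

For $j\in[0,n]$ and real $t$, let

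$$D(j,t)=j\Big(1-\frac tn\Big)f(j)-t\Big(1-\frac jn\Big)f(j+1),$$

with $f(0)=0$. Sums over $j,l$ range over $[0,n]^2$.

**Theorem 2** ($\mathrm{PoA}_{\rm s}$ as a linear program). *For every mechanism $f$,*

$$\begin{aligned}\mathrm{PoA}_{\rm s}(f,w,n)=\min_{\theta\ge0}\ &\sum_{j,l}w(j)\theta(j,l)\\ \text{s.t. }&\sum_{j,l}D(j,l)\theta(j,l)\ge0,\quad\sum_{j,l}D(j,j)\theta(j,l)\ge0,\\ &\sum_{j,l}w(l)\theta(j,l)=1.\end{aligned}\tag{1}$$

*Equivalently, $\mathrm{PoA}_{\rm s}(f,w,n)$ is the largest $\rho$ for which some $\lambda,\nu\ge0$ satisfy*

$$\rho\,w(l)+\lambda D(j,l)+\nu D(j,j)\le w(j)\qquad\forall j,l\in[0,n].\tag{2}$$

### B. Idea of the proof

The variable $\theta(j,l)$ is the total value of the resources with load $j$ at equilibrium and load $l$ at the optimum. The first constraint in (1) says that, on average, an agent does not gain by taking an optimal action. The second says that, on average, it does not gain by copying another agent. A game built symmetrically from $\theta$ turns both averages into individual equilibrium conditions.

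The second constraint has no analogue in [1]. Since $D(j,j)=j(1-j/n)\,[f(j)-f(j+1)]$, it is redundant when $f$ is non-increasing. When $f$ is increasing, it forces all agents to select the same resources of positive value.

**Corollary 1.** *If $0<f(1)<\dots<f(n)$, then*

$$\mathrm{PoA}_{\rm s}(f,w,n)\ge\frac{f(1)}{f(n)}\cdot\frac{w(n)/n}{\max_{l\in[n]}w(l)/l}.$$

*In particular, if $w$ is convex on $\{0,1,\dots\}$ and $0<\varepsilon<1$, then $f(j)=1-\varepsilon/j$ guarantees $1-\varepsilon$ for every $n$.*

## V. Optimizing the symmetric price of anarchy

### A. The design program

The single multiplier in the dual program of [1] can be absorbed into $f$. Here there are two, and their ratio remains as a design parameter.

**Theorem 3** (Optimal design). *For $0<\beta\le1$, let $\rho(\beta)$ be the value of the linear program*

$$\max_{f\in\mathbb R^n,\ \rho\in\mathbb R}\rho\quad\text{s.t.}\quad\rho\,w(l)+D(j,\beta l+\gamma j)\le w(j)\quad\forall j,l\in[0,n].\tag{3}$$

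*Every feasible pair satisfies $\mathrm{PoA}_{\rm s}(f,w,n)\ge\rho$, and*

$$\sup_f\mathrm{PoA}_{\rm s}(f,w,n)=\sup_{0<\beta\le1}\rho(\beta).$$

### B. Sigmoidal welfare

Our mechanisms have the form

$$f(j)=\sum_{h\ge0}\beta\gamma^h\,g(j+h),\tag{4}$$

where $g(j)=0$ for $j<q$ and $g$ is non-increasing from $q$ on. One can read $g$ as a reward paid only to complete teams. An agent is credited with the reward it would expect if a geometric number of further agents joined it. Thus $f$ rises until the team is complete and falls afterwards.

To state the guarantee, fix $0<\beta\le1$ and an integer $m\ge q$. Set $l_j=q$ if $j=0$ or $j\ge m$, and $l_j=0$ otherwise. Define

$$\pi_0=1,\qquad(j+1)\pi_{j+1}=(\beta l_j+\gamma j)\pi_j,\tag{5}$$

$$R_q(\beta,m)=\frac{\sum_{j\ge q}\pi_j}{1+\sum_{j\ge m}\pi_j},\qquad\alpha_q=\sup_{0<\beta<1}\ \inf_{m\ge q}R_q(\beta,m).$$

The continuous counterpart uses $\varphi(x)=\kappa e^{-\kappa x}\max\{1,x/z\}^\kappa/x$:

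$$R_\infty(\kappa,z)=\frac{\int_1^\infty\varphi(x)\,dx}{1+\int_z^\infty\varphi(x)\,dx},\qquad\alpha_\infty=\sup_{\kappa>0}\ \inf_{z\ge1}R_\infty(\kappa,z).$$

**Theorem 4** (Optimal guarantee for sigmoidal welfare). *Let $q\ge2$.*

*i) For every sigmoidal $w$ with team size $q$, there is one mechanism $f$ of the form (4) such that $\mathrm{PoA}_{\rm s}(f,w,n)\ge\alpha_q$ for all $n$.*

*ii) The constant cannot be improved, even by mechanisms that depend on $n$:*

$$\lim_{n\to\infty}\ \sup_f\mathrm{PoA}_{\rm s}(f,w_q,n)=\alpha_q.$$

*iii) It holds that $\inf_{q\ge2}\alpha_q=\lim_{q\to\infty}\alpha_q=\alpha_\infty>1/4$.*

Numerical evaluation, not used in the proofs, gives $\alpha_2\approx0.401$ and $\alpha_\infty\approx0.272$.

Full symmetry is not needed. Call a game *$s$-redundant* if the agents can be partitioned into groups of size at least $s$, with a common action set within each group.

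**Corollary 2.** *If $s\ge q$, the mechanism of Theorem 4 gives efficiency at least*

$$\alpha_q\cdot\frac{s-q+1}{s-1}$$

*at every equilibrium of every $s$-redundant game. If $s<q$ and $w=w_q$, every mechanism has an equilibrium of efficiency zero in some $s$-redundant game.*

The designer does not need to know the groups or $s$.

**Example 1 revisited.** Suppose each task needs two agents. Share the value of a completed task equally, and promise a lone agent one third of it: $f(1)=1/3$ and $f(j)=1/j$ for $j\ge2$. Then every equilibrium has efficiency at least $2/5$, provided each agent shares its action set with at least one other.

### C. Arbitrary non-decreasing welfare

A general basis may reward teams of very different sizes, and one value of $\beta$ cannot serve them all. The resulting loss can be determined asymptotically.

**Theorem 5** (Optimal guarantee for non-decreasing welfare).

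*i) For every $n$ and every non-decreasing $w$ with $w(n)>0$, some mechanism satisfies $\mathrm{PoA}_{\rm s}(f,w,n)\ge1/(\sqrt n+4)$.*

*ii) If $w(j)=1$ for $1\le j<n$ and $w(n)=\sqrt n$, then*

$$\sup_f\mathrm{PoA}_{\rm s}(f,w,n)\le n^{-1/2}+O(n^{-3/4}\ln n).$$

## VI. Conclusions

Interchangeable agents can imitate each other, and this adds one constraint to the program describing the worst equilibrium. A designer who exploits it obtains nearly optimal pure equilibria for convex welfare, a tight constant for sigmoidal welfare, and a tight $(1+o(1))/\sqrt n$ for non-decreasing welfare. We have not bounded the time needed to reach these equilibria. Nor have we treated games whose resources have different team sizes.

## Appendix

### Proof of Theorem 1

All resources below have value one.

**Claim i).** Agent $i\in[q]$ chooses between $\{r_i\}$ and $\{r_0\}$. If each selects $\{r_i\}$, a deviation leaves its utility at $f(1)$. This equilibrium has welfare $qw(1)$, while the optimum is at least $w(q)$.

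**Claim ii).** Each agent selects one of $K$ resources. Uniform randomization by everyone is a mixed equilibrium, since all actions then have the same expected utility. As $K\to\infty$ the probability of a collision vanishes, so the expected welfare tends to $qw(1)$. The optimum is at least $w(q)$.

**Claim iii).** If $f(2)\le f(1)$, placing the agents on distinct resources is an equilibrium of the previous game. If $f(1)\le0$, take the common action set $\{\emptyset,\{r\}\}$, where the empty allocation is an equilibrium. ∎

### Proof of Theorem 2

**Step 1.** For allocations $a,b$ of a symmetric game,

$$\frac1n\sum_{i,k\in[n]}\big[U_i(a)-U_i(b_k,a_{-i})\big]=\sum_rv_rD(|a|_r,|b|_r).\tag{6}$$

Indeed, let $j=|a|_r$ and $l=|b|_r$. Resource $r$ contributes $v_rf(j)$ for each of the $j(n-l)$ pairs with $r\in a_i\setminus b_k$. It contributes $-v_rf(j+1)$ for each of the $l(n-j)$ pairs with $r\in b_k\setminus a_i$, and nothing otherwise.

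Let $a$ be an equilibrium and $b$ an optimum, and scale the values so that $W(b)=1$. Let $\theta(j,l)$ be the total value of the resources with loads $(j,l)$. Applying (6) to $(a,b)$ and to $(a,a)$ shows that $\theta$ is feasible in (1), with objective $W(a)$. Hence (1) is feasible and its value is at most $\mathrm{PoA}_{\rm s}(f,w,n)$. The objective is non-negative, so the minimum is attained.

**Step 2.** Given a feasible $\theta$, create a resource $(S,T)$ for all $S,T\subseteq[n]$, with value

$$\theta(|S|,|T|)\Big/\Big[\tbinom n{|S|}\tbinom n{|T|}\Big].$$

Let $a_i=\{(S,T):i\in S\}$ and $b_k=\{(S,T):k\in T\}$. The common action set consists of these $2n$ sets.

The values are invariant under separate permutations of $[n]$ acting on $S$ and on $T$. Thus $U_i(a)-U_i(b_k,a_{-i})$ does not depend on $(i,k)$. Likewise $U_i(a)-U_i(a_k,a_{-i})$ takes one value for all $i\ne k$, and is zero for $i=k$. By (6) and feasibility, all these differences are non-negative.

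So $a$ is an equilibrium, $W(a)$ equals the objective of (1), and $W(b)=1$. This proves (1). Strong duality gives (2). ∎

### Proof of Corollary 1

We have $D(j,j)<0$ for $0<j<n$, and $D(0,0)=D(n,n)=0$. Hence a feasible $\theta$ is supported on $j\in\{0,n\}$. The first constraint of (1) then reads

$$f(1)\sum_l l\,\theta(0,l)\le f(n)\sum_l(n-l)\theta(n,l).$$

With $V=\sum_l\theta(n,l)$, this gives $f(1)\sum_{j,l}l\,\theta(j,l)\le nf(n)V$. The normalization gives $1\le\max_{l\in[n]}(w(l)/l)\cdot\sum_{j,l}l\,\theta(j,l)$. The objective equals $w(n)V$, and the bound follows. For convex $w$, the ratio $w(l)/l$ is non-decreasing. ∎

### Proof of Theorem 3

Since $D$ is affine in its second argument, the constraints of (3) are those of (2) with $(\lambda,\nu)=(\beta,\gamma)$. Thus every feasible pair has $\mathrm{PoA}_{\rm s}(f,w,n)\ge\rho$. The pair $(0,0)$ is always feasible.

Conversely, suppose (2) holds with $\rho>0$. The constraints with $j=0$ read $\rho w(l)\le\lambda lf(1)$, so $\lambda>0$. Then $((\lambda+\nu)f,\rho)$ is feasible in (3) for $\beta=\lambda/(\lambda+\nu)$. ∎

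### Proof of Theorem 4

The proof uses Lemmas 1–3, which follow it and do not depend on it. Write $r_q(\beta)=\inf_{m\ge q}R_q(\beta,m)$. For $0<\beta<1$, recursion (5) gives

$$\pi_j=\frac qj\,\beta\gamma^{j-1}\prod_{h=m}^{j-1}\Big(1+\frac{\beta q}{\gamma h}\Big),\qquad j\ge1,\tag{7}$$

where an empty product equals one. Since $\pi_{j+1}/\pi_j\to\gamma$, the sequence decays geometrically.

**Claim i).** Scale $w$ so that $w(q)=q$. Then $w(l)\le l$ for all $l$.

Let $0<\beta<1$. We call $(g,\beta,\mu)$ a *certificate* for $w$ if $g\ge0$ vanishes below $q$, is non-increasing from $q$ on, and satisfies

$$w(l)+jg(j)-lf(j+1)\le\mu\,w(j)\qquad\text{for all integers }j,l\ge0,\tag{8}$$

with $f$ given by (4). Note that (4) implies

$$f(j)=\beta g(j)+\gamma f(j+1).\tag{9}$$

By Lemma 1, a certificate guarantees efficiency $1/\mu$. By Lemma 2 we can fix $\beta$ with $r_q(\beta)=\alpha_q$, and $\mu=1/\alpha_q$ exceeds $2$. We construct a certificate with these parameters.

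*Step 1: a reward for the threshold.* Let $g(j)=0$ for $j<q$, and

$$g(j)=\frac qj\Big[\mu-\big(1-f(j+1)\big)^+\Big],\qquad j\ge q,\tag{10}$$

where $f$ depends on $g$ through (4).

To see that a solution exists, consider the non-increasing sequences $(g(j))_{j>q}$ with $0\le g(j)\le\mu q/j$. They form a closed set in the supremum norm. The right side of (10) maps this set into itself, and is a contraction with modulus $q/(q+1)$. Take its fixed point and define $g(q)$ by (10). Then $g$ and $f$ are non-increasing from $q$ on, with $0\le f(j)\le g(j)\le\mu q/j$ for $j\ge q$.

*Step 2: $f(1)\ge1$.* Let $m$ be the least $j\ge q$ with $f(j+1)<1$. Take $l_j$ and $\pi_j$ from (5) for this $m$. By (9) and (5),

$$\beta\sum_{j\ge0}\pi_j\big[jg(j)-l_jf(j+1)\big]=\sum_{j\ge0}\big[j\pi_jf(j)-(j+1)\pi_{j+1}f(j+1)\big]=0.$$

The bracket on the left equals $-qf(1)$ for $j=0$ and vanishes for $0<j<q$. By (10), it equals $q\mu$ for $q\le j<m$, and $q(\mu-1)$ for $j\ge m$. Since $\mu R_q(\beta,m)\ge1$,

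$$f(1)=\mu\sum_{j\ge q}\pi_j-\sum_{j\ge m}\pi_j\ge1.$$

By (9), $f$ increases on $[q]$. With the choice of $m$, this gives $f(j)\ge1$ on $[m]$.

*Step 3: $jf(j)\ge q$ for all $j\ge q$.* Let $y_j=jf(j)/q$, so that $y_j\le\mu$. Step 2 gives $y_j\ge1$ for $q\le j\le m$. For $j\ge m$, equations (9) and (10) give

$$y_j=\beta(\mu-1)+c_jy_{j+1},\qquad c_j=\gamma+\frac{\beta q-\gamma}{j+1}>0.$$

As $y$ is bounded and $c_j\to\gamma<1$,

$$y_j=\beta(\mu-1)\,(1+c_j+c_jc_{j+1}+\cdots).$$

If $\beta q\le\gamma$, then $c_j$ is non-decreasing, so $y_j\ge y_m\ge1$. Otherwise $c_j\ge\gamma$ for all $j$, so $y_j\ge\mu-1\ge1$.

*Step 4: capped linear functions.* For an integer $M\ge q$, let $g_M=\min\{\mu,(M/q)g\}$. Let $g_\infty(j)=\mu\,w_q(j)$. Each $g_M$ vanishes below $q$, is non-increasing from $q$ on, and dominates $g$. Let $f_M\ge f$ be given by (4). We claim that

$$\min\{l,M\}+jg_M(j)-lf_M(j+1)\le\mu\min\{j,M\}\,w_q(j)\qquad\forall j,l\ge0.\tag{11}$$

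For $j\ge M$ we have $g_M(j)=(M/q)g(j)$, so $jg_M(j)=M[\mu-(1-f(j+1))^+]$. Also $\min\{l,M\}-lf_M(j+1)\le M(1-f(j+1))^+$. Adding the two gives (11).

For $j<M$ it suffices to show $f_M(j+1)\ge1$, because $g_M\le\mu w_q$. If $j<q$, this follows from Step 2. If $j\ge q$ and $M$ is finite, Step 3 gives

$$f_M(j+1)\ge f_M(M)=Mf(M)/q\ge1.$$

If $j\ge q$ and $M=\infty$, then $f_M(j+1)=\mu$.

*Step 5: superposition.* Let $u(j)=j$ for $j\le q$, and $u(j)=w(j)$ for $j\ge q$. By Definition 1, $u$ is concave and non-decreasing, and $u\,w_q\le w\le u$. Write

$$u(j)=\sum_{q\le M\le\infty}\eta_M\min\{j,M\},$$

where $\eta_M=2u(M)-u(M-1)-u(M+1)$ for finite $M$, and $\eta_\infty$ is the limiting increment of $u$. These weights are non-negative and sum to one. Averaging (11) with them shows that $(\sum_M\eta_Mg_M,\beta,\mu)$ is a certificate for $w$.

**Claim ii).** Claim i) gives the lower bound. By Theorem 3, it remains to consider feasible points $(f,\rho)$ of (3) for $w_q$, along a sequence with $n\to\infty$, and to show that $\limsup\rho\le\alpha_q$. Passing to a subsequence, assume that their parameters $\beta$ converge to some $\bar\beta$.

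For $m\ge q$ and $n>q$, apply Lemma 3 with $L_j=l_j$ and $p_0=1$. Here $t_j=\beta l_j+\gamma j$, so $n-t_j\ge\beta(n-q)>0$, and $t_j\le j$ for $j\ge1$. Comparing with (5), for $j\in[n]$,

$$p_j=\pi_j\,\frac n{n-t_j}\prod_{h=1}^{j-1}\frac{n-h}{n-t_h}\le\pi_j\,\frac n{n-t_j},\qquad\text{and}\qquad\rho\le\frac{\sum_{j=q}^np_j}{1+\sum_{j=m}^np_j}.$$

Suppose first that $0<\bar\beta<1$, and fix $m$. Each $p_j$ converges to the value of $\pi_j$ at $\bar\beta$. For large $n$ we have $n/(n-t_j)\le4/\bar\beta$ and $\pi_{j+1}/\pi_j\le1-\bar\beta/2+q/(j+1)$. Dominated convergence gives $\limsup\rho\le R_q(\bar\beta,m)$. This holds for every $m$, so $\limsup\rho\le\alpha_q$.

If $\bar\beta\in\{0,1\}$, take $m=n+1$ to obtain

$$\rho\le\beta q\sum_{j=q}^n\frac{\gamma^{j-1}n}{j(n-\gamma j)}=\beta q\sum_{j=q}^n\Big(\frac{\gamma^{j-1}}j+\frac{\gamma^j}{n-\gamma j}\Big).$$

For $\bar\beta=1$, the first expression is at most $\gamma^{q-1}/\beta\to0$. For $\bar\beta=0$, the rearrangement inequality gives

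$$\sum_{j=1}^{n-1}\frac{\gamma^j}{n-j}\le\sum_{j\ge1}\frac{\gamma^j}j=\ln\frac1\beta.$$

Hence $\rho\le\beta q(1+1/\gamma)\ln(1/\beta)+q/n\to0$.

**Claim iii).**

*Step 1: $\alpha_\infty>1/4$.* For $\kappa=1/2$ and any $z\ge1$,

$$\int_1^\infty\varphi-\frac14\Big(1+\int_z^\infty\varphi\Big)=\int_1^\infty\frac{e^{-x/2}}{2x}\,dx-\frac14-\int_z^\infty\frac{e^{-x/2}}{2x}\Big(1-\frac34\sqrt{\frac xz}\Big)dx.$$

The first integral on the right is $E_1(1/2)/2>0.279$, where $E_1$ is the exponential integral. The last integrand is positive only for $x<16z/9$, so its integral is at most

$$\frac{e^{-1/2}}2\int_1^{16/9}\Big(1-\frac34\sqrt t\Big)\frac{dt}t=\frac{e^{-1/2}}2\Big(\ln\frac{16}9-\frac12\Big)<0.023.$$

Since $\int_z^\infty\varphi\le1$, we obtain $R_\infty(1/2,z)>0.253$ for all $z\ge1$.

*Step 2: $\alpha_q\ge\alpha_\infty$.* For $\kappa>1$, letting $z\to\infty$ gives

$$\inf_zR_\infty(\kappa,z)\le\int_1^\infty\kappa e^{-\kappa x}\frac{dx}x\le E_1(1)<0.22.$$

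By Step 1 we may therefore assume $\kappa\le1$. Set $\gamma=e^{-\kappa/q}$, fix $m\ge q$, and let $z=m/q$.

We have $\beta q/\gamma\ge\kappa$ and $1+\kappa/h\ge(1+1/h)^\kappa$. The product in (7) is thus at least $\max\{1,j/m\}^\kappa$. Moreover $\beta\gamma^{j-1}\ge\int_{j/q}^{(j+1)/q}\kappa e^{-\kappa x}dx$, and $\max\{1,x/z\}^\kappa/x$ is non-increasing. It follows that

$$\pi_j\ge\int_{j/q}^{(j+1)/q}\varphi,\qquad j\ge q.$$

Let $A=\int_1^z\varphi\le1$ and $T=\sum_{j\ge m}\pi_j\ge\int_z^\infty\varphi$. Then

$$R_q(\beta,m)\ge\frac{A+T}{1+T}\ge R_\infty(\kappa,z).$$

Take the infimum over $m$ and then the supremum over $\kappa$.

*Step 3: $\limsup_q\alpha_q\le\alpha_\infty$.* Let $\beta_q$ attain $\alpha_q$. Since $\alpha_q>1/4$, Lemma 2 keeps $(1-\beta_q)^{q-1}$ away from $0$ and $1$. Along a subsequence realizing the upper limit, we may therefore assume $q\beta_q\to\kappa$ with $0<\kappa<\infty$.

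Fix $z\ge1$ and let $m=\lceil zq\rceil$. By (7), $q\pi_{\lfloor qx\rfloor}\to\varphi(x)$ for $x\ge1$. For large $q$ these functions are bounded by $Cx^Ce^{-\kappa x/2}$, with $C$ independent of $q$. Dominated convergence gives $R_q(\beta_q,m)\to R_\infty(\kappa,z)$. Since $\alpha_q\le R_q(\beta_q,m)$ and $z$ is arbitrary, the claim follows. ∎

**Lemma 1.** *Let $w$ be sigmoidal with team size $q$ and $w(q)=q$, and let $(g,\beta,\mu)$ be a certificate. Under the mechanism (4), every equilibrium $a$ has efficiency at least $1/\mu$ in symmetric games, and at least $\frac{s-q+1}{(s-1)\mu}$ in $s$-redundant games with $s\ge q$. In symmetric games with $n\ge q$, every allocation $b$ also satisfies*

$$\sum_{r:\,|a|_r<q}v_r|b|_r\le\mu\sum_{r:\,|a|_r\ge q}v_rw(|a|_r).\tag{12}$$

*Proof.* Taking $(j,l)=(0,q)$ and $(q,0)$ in (8) gives $f(1)\ge1$ and $f(q)\le g(q)\le\mu$. By (9), $f(j)=\gamma f(j+1)$ for $1\le j<q$. For a symmetric game with $n<q$, Corollary 1 therefore gives efficiency at least $f(1)/f(q)\ge1/\mu$.

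In the remaining cases the agents form groups of sizes $n_t\ge q$, with a single group in the symmetric case. Fix an allocation $b$. Within each group $t$, form the sum (6) for $(a,b)$ and for $(a,a)$, with $n_t$ in place of $n$. Both sums are non-negative. Add them over all groups, with respective weights $1$ and $\frac\gamma\beta\cdot\frac{n_t}{n_t-q+1}$.

Consider a resource with loads $j,l$ in $a,b$, of which $j_t,l_t$ come from group $t$. Put

$$\delta=f(j)-f(j+1),\qquad x=\sum_t\frac{j_tl_t}{n_t},\qquad y=\sum_t\frac{j_t(n_t-j_t)}{n_t-q+1}.$$

The counting used for (6) yields $\sum_rv_r\Gamma_r\ge0$, where

$$\Gamma_r=jf(j)-lf(j+1)-x\delta+\frac\gamma\beta\,y\delta.$$

Note that $0\le x\le l$. By (9), $g(j)=f(j)+\gamma\delta/\beta$ for $j\ge1$.

- If $j=0$, then $\Gamma_r=-lf(1)\le-l$.
- If $0<j<q$, then $\delta<0$ and $y\ge j$. Hence $\Gamma_r\le jg(j)-lf(j)\le-l$.
- If $j\ge q$, then $\delta\ge0$ and $y\le cj$. Here $c=1$ for a single group, and $c=(s-1)/(s-q+1)\ge1$ in general. Hence $\Gamma_r\le cjg(j)-lf(j+1)$. Using (8) at $(j,l)$ and at $(j,0)$ gives $\Gamma_r\le c\mu w(j)-w(l)$.

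Summing with weights $v_r$ and using $w(l)\le l$ gives $W(b)\le c\mu W(a)$. With $c=1$, the same bounds give (12). ∎

**Lemma 2.** *For $0<x<1$, let $\psi(x)=(1-x)\sum_{k\ge0}2x^{k+1}/(k+2)$. Then $\psi<1/2$, and $\psi(x)\to0$ as $x\to0$ or $x\to1$. For $0<\beta<1$,*

$$0<r_q(\beta)\le\psi(\gamma^{q-1}).$$

*The supremum defining $\alpha_q$ is attained.*

*Proof.* Expanding the product gives

$$\psi(x)=x-\sum_{k\ge1}\frac{2x^{k+1}}{(k+1)(k+2)}\le x-\frac{x^2}3-\frac{x^3}6-\frac{x^4}{10}.$$

This polynomial is concave for $x\ge0$. At $x=3/4$ its value is below $0.47$ and its slope is $1/20$, so $\psi<1/2$. The two limits follow from $\psi(x)\le2(1-x)\ln\frac1{1-x}$.

For every $m$ we have $R_q(\beta,m)\ge\pi_q/(1+\pi_q)$, where $\pi_q=\beta\gamma^{q-1}$. Thus $r_q(\beta)>0$.

As $m\to\infty$, the sum $\sum_{j\ge m}\pi_j$ vanishes, since $\pi_m\to0$ and $\pi_{j+1}/\pi_j\le\gamma+\beta q/m$ for $j\ge m$. Therefore

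$$r_q(\beta)\le\sum_{j\ge q}\frac qj\,\beta\gamma^{j-1}.$$

Split this sum into consecutive blocks of $q-1$ terms, numbered from $k=0$, and let $x=\gamma^{q-1}$. In block $k$ we have $j\ge q+k(q-1)$, so $q/j\le2/(k+2)$. The weights $\beta\gamma^{j-1}$ in that block sum to $(1-x)x^{k+1}$. This proves $r_q(\beta)\le\psi(x)$.

Finally, $r_q$ is an infimum of continuous functions and hence upper semicontinuous. It is positive and tends to zero at both endpoints, so it attains its supremum. ∎

**Lemma 3.** *Let $(f,\rho)$ be feasible in (3). Let $L_0,\dots,L_n$ be random variables with values in $[0,n]$, and set $t_j=\beta\,\mathbb EL_j+\gamma j$. If $p_0,\dots,p_n\ge0$ satisfy*

$$(j+1)(n-t_{j+1})\,p_{j+1}=(n-j)\,t_j\,p_j,\qquad0\le j<n,$$

*then $\rho\sum_jp_j\,\mathbb Ew(L_j)\le\sum_jp_jw(j)$.*

*Proof.* Take the expectation of constraint $(j,L_j)$, multiply by $p_j$, and sum over $j$. The sum $\sum_jp_jD(j,t_j)$ telescopes to zero. ∎

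### Proof of Corollary 2 and of Example 1 revisited

The first claim follows from Lemma 1 and the certificate constructed for Theorem 4.

For $s<q$, take $q$ groups of $s$ agents. Each agent selects either one of $s+1$ resources private to its group, or a common resource $r_0$. All values are one. Place each group at an equilibrium of the game restricted to its private resources. One of these resources is empty, so moving to $r_0$ is no better than a deviation that is already available. The allocation is therefore an equilibrium. Its welfare is zero, while the optimum is positive.

For the example, take $w=2w_2$, $\beta=1/3$, $\mu=5/2$, and $g(j)=\frac3j+\frac6{j(j+1)}$ for $j\ge2$. Then (4) gives $f(1)=1$ and $f(j)=3/j$ for $j\ge2$, which is three times the stated mechanism. For $j\le1$, inequality (8) holds because $f(j+1)\ge1$. For $j\ge2$, its left side is at most

$$\Big(3+\frac6{j+1}\Big)+\Big(2-\frac6{j+1}\Big)=5=\mu w(j).$$

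Lemma 1 with $s=q=2$ gives efficiency at least $2/5$. ∎

### Proof of Theorem 5

**Claim i).** Let $q$ maximize $w(l)/l$ over $[n]$. Scale $w$ so that $w(q)=q$, and let $H=w(n)/q$.

If $H>\sqrt n$, Corollary 1 gives guarantees arbitrarily close to $Hq/n>1/\sqrt n$.

Suppose $H\le\sqrt n$. If $q\ge2$, use the mechanism of Theorem 4 for the basis $q\,w_q$, whose certificate has $\mu<4$. If $q=1$, use $f(1)=1$ and $f(j)=0$ for $j\ge2$. Let $a$ be an equilibrium, $b$ an optimum, and $V$ the total value of the resources with $|a|_r\ge q$. Then

$$\sum_{r:\,|a|_r<q}v_r|b|_r\le4qV.$$

For $q\ge2$ this follows from (12). For $q=1$ it follows from (6), since $D(0,l)=-l$ and $D(j,l)\le1$ for $j\ge1$.

Now $w(l)\le\min\{l,Hq\}$ on $[n]$, and $W(a)\ge qV$ by monotonicity. Hence

$$W(b)\le(4+H)qV\le(4+\sqrt n)\,W(a).$$

**Claim ii).** Let $n\ge2$ and let $(f,\rho)$ be feasible in (3). We apply Lemma 3 with all $L_j$ equal to one random variable $L$ of mean $\tau$, where $0<\tau<n$. The balance equations are solved by the probability vector

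$$p_j=\binom nj\frac{\prod_{i=0}^{j-1}(\beta\tau+\gamma i)\ \prod_{i=0}^{n-j-1}(\beta(n-\tau)+\gamma i)}{\prod_{i=0}^{n-1}(\beta n+\gamma i)}.$$

This is the law of the number of successes in $n$ draws from a Pólya urn.

If $\beta\le n^{-3/4}$, take $L=1$. Then $p_n\le1/n$, and

$$1-p_0\le\sum_{i=0}^{n-1}\frac\beta{\beta n+\gamma i}\le\frac1n+\frac\beta\gamma(1+\ln n).$$

Thus $\rho\le1-p_0+\sqrt n\,p_n\le n^{-1/2}+O(n^{-3/4}\ln n)$.

If $\beta>n^{-3/4}$, let $\varepsilon=n^{-1/4}$. Take $L=n$ with probability $1-\varepsilon$, and $L=0$ otherwise. Since $\beta n>n^{1/4}$ and $\gamma\le1$,

$$p_n=\prod_{i=0}^{n-1}\Big(1-\frac{\varepsilon\beta n}{\beta n+\gamma i}\Big)\le\prod_{i=0}^{n-1}\Big(1-\frac1{n^{1/4}+i}\Big)\le n^{-3/4}.$$

Thus

$$\rho\le\frac{1+\sqrt n\,p_n}{(1-\varepsilon)\sqrt n}\le n^{-1/2}+O(n^{-3/4}).$$

Both bounds are uniform in $\beta$, and Theorem 3 completes the proof. ∎
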